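\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newcommand{\un}[1]{\underline{#1}}

\title{Short preference lists guarantee a fair schedule:\\ The Young Physicists' Tournament}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Young Physicists' Tournament each team presents three problems, one per round, in Fights of three or four teams. A schedule is fair if no team watches another team present one of its own problems. Freely chosen problems need not admit a fair schedule, so Cechl\'arov\'a et al.\ proposed assigning the problems from preference lists. We study how far down the lists the organizers must go in the worst case.

If the number $n\ge 9$ of teams is divisible by 3, then every team can get three of its six favourite problems, and six is best possible whenever $30\nmid n$. Seven suffice for all other $n\ge13$, except possibly 14 and 17. For all sufficiently large $n$ the exact answer is five if $30\mid n$ and six otherwise, and the worst-case optimal sum of ranks is $9n+O(1)$.

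More generally, for $r\ge2$ rounds and sufficiently many rooms of $k\ge2$ teams, lists of length $r+k$ suffice, whereas assigning disjoint sets of problems within each room can require $rk$. In these large tournaments one can also ensure that no two teams meet twice and, if no school sends more teams than there are rooms, that teams from the same school never meet.
\end{abstract}

\section{Introduction}

The International Young Physicists' Tournament (IYPT) is a competition in which high school teams work on 17 published problems and defend their solutions in debates called Fights. In several countries, a team prepares a portfolio of three problems and presents one of them in each of three rounds. A team gains an advantage if it watches a rival present a problem from its own portfolio. Cechl\'arov\'a, Cseh, Jank\'o, Kire\v s and Mi\v no~\cite{CCJKM} called a schedule \emph{fair} if this never happens, and designed integer programs to find fair schedules.

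When the portfolios are too similar, no fair schedule exists. The paper~\cite{CCJKM} therefore ends with a proposal: let the teams rank the problems, and let the organizers assign portfolios that admit a fair schedule. It suggests two objectives, the worst rank assigned to a team and the weighted sum of the assigned ranks. Whether the proposal is useful depends on what the organizers can promise before they have seen the rankings.

The obvious method keeps each group of teams together for the whole tournament and gives its members disjoint portfolios. It may use a team's ninth choice, or its twelfth in a room of four. We prove that six choices are enough for every number $n\ge9$ of teams divisible by 3, and that seven are enough for all other $n\ge13$, except possibly 14 and 17. This covers the sizes 9, 13, 15 and 16 of the real instances tabulated in~\cite{CCJKM}. These two results do not keep teams from the same school apart.

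For sufficiently large tournaments with $r\ge2$ rounds and rooms of size $k\ge2$, we determine the worst case of the first objective exactly, and that of the second up to an additive constant. The required list length is $r+k-1$ or $r+k$, depending only on a divisibility condition on $n$. Length $r+k$ remains sufficient when schools must be kept apart.

\subsection{Related work}

\paragraph{Student competitions}
The existence theorems of~\cite{CCJKM} concern feasible schedules and the order of speakers, and do not give fairness in the above sense. We are not aware of an earlier guarantee for the model with preferences.

\paragraph{Strong edge colorings}
Join each team to its Fights, and color each edge by the problem presented. Fairness says that every color class is an induced matching, that is, the coloring is strong. Lu\v zar, M\'a\v cajov\'a, \v Skoviera and Sot\'ak~\cite{LMSS} proved that a cubic graph has a strong 5-edge-coloring exactly when it covers the Petersen graph. The same rigidity underlies our divisibility condition. On a fixed cubic graph, coloring the edges from lists can require more colors than ordinary strong coloring~\cite{LMSSv}. In our problem the graph is chosen after the lists are known.

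\paragraph{Coded caching}
If the division into rounds is ignored, a fair schedule is essentially a placement delivery array~\cite{YCTC}, with teams as packets and problems as users. For identical lists, the construction in Lemma~\ref{l:count}(iii) is the scheme of Maddah-Ali and Niesen~\cite{MN}, and our twelve-team schedule comes from its transpose. Bounds of the kind given in Lemma~\ref{l:count} are also known in that setting~\cite{YCTC}. Our contribution is to handle arbitrary lists, together with a prescribed number of teams and complete rounds.

\paragraph{Large decompositions}
Section~\ref{s:large} uses two classical ideas. One is to extract sunflowers~\cite{ER} and let a reserved sunflower absorb the leftovers, in the spirit of Lonc and Truszczy\'nski~\cite{LT}. The other is to correct a large positive solution by a signed integral one, as Graver and Jurkat~\cite{GJ} and Wilson~\cite{W} did for designs.

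\subsection{Outline}

Section~\ref{s:back} recalls the rules and gives an example. Section~\ref{s:not} contains the definitions and lower bounds. Section~\ref{s:small} proves the guarantees for tournaments of realistic size, and Section~\ref{s:large} treats large tournaments.

\section{Background}\label{s:back}

A tournament has three rounds. In each round the teams are distributed among the rooms, and every team presents one problem to the others in its room. Under the international rules, $n\bmod 3$ rooms hold four teams (4-rooms) and all others hold three (3-rooms). We ignore the order of speakers. As shown in~\cite{CCJKM}, it can always be chosen afterwards so that each team has three different positions.

Suppose that nine teams name the same six problems $1,\dots,6$. No three of them can get disjoint portfolios, yet Table~\ref{t:nine} is a fair schedule for them. The teams $126$, $126'$ and $346$ never meet one another, which will allow us to adapt the table to other lists.

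\begin{table}[ht]
\centering
\begin{tabular}{|c|ccc|ccc|ccc|}
\hline
&\multicolumn{3}{c|}{Room I}&\multicolumn{3}{c|}{Room II}&\multicolumn{3}{c|}{Room III}\\
\hline
Round 1&$2\un{4}5$&$2\un{3}5$&$12\un{6}$&$1\un{4}5$&$1\un{3}5$&$12\un{6}'$&$\un{2}34$&$\un{1}34$&$34\un{6}$\\
Round 2&$24\un{5}$&$2\un{3}4$&$\un{1}26$&$14\un{5}$&$1\un{3}4$&$1\un{2}6'$&$\un{2}35$&$\un{1}35$&$3\un{4}6$\\
Round 3&$23\un{4}$&$23\un{5}$&$\un{1}26'$&$13\un{4}$&$13\un{5}$&$1\un{2}6$&$\un{2}45$&$\un{1}45$&$\un{3}46$\\
\hline
\end{tabular}
\caption{A fair schedule for nine teams and six problems. Teams are named by their portfolios, and the presented problem is underlined.}\label{t:nine}
\end{table}

\section{Notation and optimality concepts}\label{s:not}

There are $n$ teams, $r\ge2$ rounds, and $s$ rooms whose sizes sum to $n$. Each team $t$ has a \textbf{list} $L(t)$ of problems, which we think of as the top of its ranking. The total number of problems is arbitrary. The teams in one room in one round form a \textbf{Fight} and are said to \textbf{meet}. We write $[h]=\{1,\dots,h\}$.

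\begin{df}
A \textbf{fair schedule} gives each team $t$ a portfolio $P(t)\subseteq L(t)$ of $r$ problems and assigns the teams to the rooms in each round. Every team presents one problem per round and each problem of its portfolio exactly once. A problem presented by $t$ must not belong to the portfolio of any other team in that Fight.
\end{df}

\begin{df}
For $n\ge3$, $n\ne5$, let $\ell(n)$ be the least $\ell$ such that any $n$ lists of length $\ell$ admit a fair schedule with three rounds and the rooms prescribed by the international rules.
\end{df}

When the teams are partitioned into schools, a schedule is \textbf{non-cooperative} if teams from the same school never meet. We require this only where it is stated.

\subsection{Lower bounds}

\begin{lem}\label{l:count}
Let $k\ge2$ and $v=r+k-1$.
\begin{enumerate}
\item[(i)] A fair schedule with a room of size $h$ uses at least $r+h-1$ problems.
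\item[(ii)] If all rooms have size at least $k$, then in a fair schedule each problem lies in at most $rn/v$ portfolios.
\item[(iii)] Let all rooms have size $k$, and let all teams have the same list of length $v$. If a fair schedule exists, then $\binom{v}{k-1}$ divides $n$. For $n=r\binom{v}{k-1}$ there is one that uses all $v$ problems equally often.
\end{enumerate}
\end{lem}

\begin{proof}
(i) A team in that room holds $r$ problems and hears $h-1$ others.

(ii) A problem with $d$ holders is presented in $d$ Fights, each containing at least $k-1$ teams that do not hold it. Hence $d(k-1)\le r(n-d)$.

(iii) Let $n_A$ count the teams whose portfolio is the complement of the $(k-1)$-set $A$. Let $f_B$ count the Fights whose set of presented problems is the $k$-set $B$. If $B=A\cup\{p\}$, then the team presenting $p$ in such a Fight is counted by $n_A$. Conversely, each team counted by $n_A$ presents $p$ in such a Fight. Thus $n_A=f_B$ whenever $A\subset B$, and so all the numbers $n_A$ are equal.

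For the construction, take one room for each $B$ and $r$ teams for each $A$. These teams visit the $r$ rooms $B\supset A$ in cyclic rotation, presenting the element of $B\setminus A$.
\end{proof}

\subsection{Changing the lists}

\begin{obs}\label{o:id}
Let $\psi$ be a map on the problems that is injective on every list. A fair schedule for the lists $\psi(L(t))$ gives one for the lists $L(t)$, by taking preimages within each list. In particular, we may identify two problems that are not on a common list.
\end{obs}

\begin{obs}\label{o:guest}
Suppose a fair schedule uses only problems from a set $V$. Any teams that do not meet one another may be given arbitrary lists of length $|V|$, and a fair schedule still exists.
\end{obs}

Indeed, if such a team receives the list $L$, replace the problems of its portfolio that lie in $V\setminus L$ by distinct problems from $L\setminus V$. No team that it meets holds these.

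\begin{obs}\label{o:close}
Lists of length $\ell$ that pairwise share at least $\ell-1$ problems either have $\ell-1$ problems in common or lie in a set of $\ell+1$ problems.
\end{obs}

To see this, take two distinct lists $C\cup\{x\}$ and $C\cup\{y\}$. A list not containing $C$ must have the form $(C\setminus\{c\})\cup\{x,y\}$. Such a list excludes every list $C\cup\{z\}$ with $z\ne x,y$.

\section{Fair schedules via small blocks}\label{s:small}

In this section $r=3$. We split the teams into blocks that use separate rooms.

Let $W$ be a set of four problems. Four lists \textbf{fit} $W$ if each misses at most one problem of $W$ and no two miss the same one. The four teams can then take the portfolios $W\setminus\{w\}$, $w\in W$, and play a round robin in two rooms of two. When $W\setminus\{w\}$ meets $W\setminus\{w'\}$, they present $w'$ and $w$, respectively. This is fair, and we call it the \textbf{round robin on $W$}.

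\subsection{Six teams}

\begin{lem}\label{l:cap}
Six portfolios in which no problem occurs more than twice have a fair schedule in two 3-rooms.
\end{lem}

\begin{proof}
Form a multigraph $G$ on the teams, with an edge for each problem held by two teams. The number of remaining problems is even. Pair them into further edges or loops, creating as few loops as possible. Then $G$ is cubic and has at most one loop. A team \emph{presents an edge} when it presents the problem at its own end. A round is fair if the ends of each presented edge, other than a loop, are in different rooms.

The graph $G$ has a perfect matching $M$. Otherwise, by Tutte's theorem, some $G-S$ has at least $|S|+2$ odd components. Each sends an odd number of edges to $S$, so $|S|\in\{1,2\}$. If $|S|=1$, at least two components are single vertices sending one edge each, which gives two loops. If $|S|=2$, four single vertices send at least ten edges to $S$. Both are impossible.

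In round 1 the teams present $M$. Label the edges of each cycle of $G-M$ alternately $2,3,\dots$, and let both ends present an edge in the round given by its label. In an odd cycle, including a loop, one vertex has label 2 at both of its edge ends; it presents one of them in round 3 instead.

In each round the presented edges, loops aside, form vertex-disjoint paths. Join these paths and the isolated vertices into one path on six vertices, and assign its vertices to the two rooms alternately.
\end{proof}

\begin{lem}\label{l:six}
Six lists of length 6, no five of which are equal, admit a fair schedule in two 3-rooms.
\end{lem}

\begin{proof}
Call a set $W$ of four problems \emph{good} if four of the lists fit $W$ and neither of the other two contains $W$. A good set gives a fair schedule. The four teams play the round robin on $W$, and the other two take portfolios outside $W$ and sit in different rooms throughout.

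We use induction on the number $m$ of problems on the lists.

\emph{Case 1: five lists lie in a set $U$ of seven problems.}
Each of the five omits one problem of $U$. Let $x$ be a most often omitted problem. If the sixth list is $U\setminus\{x\}$, exchange it with one of the five that is different. We may thus assume that the sixth list misses some $y\in U\setminus\{x\}$.

Let $x'$ be the problem other than $x$ that the five omit most often. It is omitted once or twice, and each problem outside $\{x,x'\}$ is omitted at most once. Any 4-set $W\subseteq U\setminus\{x\}$ containing $x'$ and $y$ is good: set aside the sixth list and one list omitting $x'$.

\emph{Case 2: Case 1 fails, and some two problems are not on a common list.}
Identify them. This does not create five equal lists, so induction and Observation~\ref{o:id} apply.

In the remaining cases $m\ge8$ and any two problems are on a common list.

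\emph{Case 3: $m=8$.}
The pairs omitted by the lists form a multigraph $\Gamma$ with eight vertices and six edges. No two vertices cover all its edges. Hence all degrees are at most 4, and at most two vertices have degree 4.

If some vertex has degree 2 or 3, mark it and delete two of its edges. Otherwise at least four vertices have degree 1; mark two that lie on different edges, and delete these edges. The remaining graph has eight vertices and four edges, so at least four of its components are trees. We can therefore extend the marked vertices to a set $W$ of four vertices that have degree at most 1 and lie in different components. The four remaining lists fit $W$, and both deleted edges meet $W$. Thus $W$ is good.

\emph{Case 4: $m\ge9$.}
For a set $S$ of teams, let $d_S(p)$ count their lists containing $p$. By the max-flow min-cut theorem, portfolios as in Lemma~\ref{l:cap} exist if
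\[
h(S):=\sum_p\min\{2,d_S(p)\}\ge3|S|\qquad\text{for all }S.
\]
This is clear for $|S|\le1$. For $2\le|S|\le4$, the inequality $\min\{2,d\}\ge2d/|S|$ gives $h(S)\ge12$. Every problem shares a list with at least eight others, so it lies on at least two lists. Hence $h(S)=2m\ge18$ for $|S|=6$.

Finally let $|S|=5$, and let $a$ count the problems with $d_S(p)\ge2$. If $a\ge6$, then $h(S)=m+a\ge15$. If $a\le5$, each of the five lists has at least $6-a$ problems that are on no other list of $S$. Then $h(S)\ge2a+5(6-a)\ge15$.
\end{proof}

\begin{lem}\label{l:seven}
We have $\ell(6)=7$.
\end{lem}

\begin{proof}
Lists of length 7 can be shortened to pairwise distinct lists of length 6, so $\ell(6)\le7$.

Suppose a fair schedule for six teams uses only six problems. By Lemma~\ref{l:count}(ii), each problem has exactly three holders. It cannot be presented in both rooms at once, so it is presented once in each round. Consequently, two teams sharing a problem meet exactly once, namely when the third holder presents it. Any two teams in a Fight share a problem, since each holds two of the three problems not presented there. Thus every team meets six different teams, a contradiction.
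\end{proof}

\subsection{Tournaments with 3-rooms only}

\begin{lem}\label{l:nine}
Any nine lists of length 6 admit a fair schedule in three 3-rooms.
\end{lem}

\begin{proof}
We say that \emph{the table applies} if five problems can be named $1,\dots,5$ so that six different teams can take the portfolios
\begin{equation}\label{e:hosts}
134,\quad135,\quad145,\quad234,\quad235,\quad245.
\end{equation}
Table~\ref{t:nine} and Observation~\ref{o:guest} then give a fair schedule, whatever the other three lists are.

Call three lists \emph{rich} if their union has at least nine problems. By Hall's theorem they contain disjoint portfolios, so their teams can share a room throughout.

Suppose a rich triple exists. Lemma~\ref{l:six} finishes the proof unless five of the other lists equal some list $L$. In that case, if a further list shares three problems with $L$, the table applies with $1,\dots,5\in L$. If none does, two copies of $L$ and any list different from $L$ form a rich triple, and its removal leaves no five equal lists.

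Suppose now that no triple is rich. If two lists together contain eight problems, all lists lie within these eight. Otherwise Observation~\ref{o:close} shows that the lists lie within seven problems or have five in common, and in the latter case the table applies. We may therefore assume that the lists lie in a set of eight problems. The omitted pairs form a multigraph with eight vertices and nine edges.

\emph{There are a set $Z$ of three vertices and six edges meeting $Z$ such that each vertex outside $Z$ lies on at most three of these edges.}
If two vertices cover six edges, at most one further vertex lies on four or more of these six, and we include it in $Z$. Otherwise all degrees are at most 4. Delete a vertex of maximum degree three times. By averaging, this leaves successively at most six, four and two edges. So the deleted set $Z$ covers some seven edges. At most one vertex outside $Z$ lies on four of them. Discard one edge, at that vertex if it exists.

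Name the problems outside $Z$ as $1,\dots,5$, so that $s_1\ge\dots\ge s_5$, where $s_i$ counts the six chosen lists that miss $i$. Each chosen list misses at most one of these problems, so $\sum_i s_i\le6$, and $s_1\le3$. It follows that
\[
s_1\le3,\qquad s_3\le2,\qquad s_3+s_4\le4,\qquad s_1+s_3\le4,\qquad s_1+s_3+s_4\le5.
\]
If a set has $i$ elements in $\{1,2\}$ and $j$ in $\{3,4,5\}$, then $6-(2-i)(3-j)$ portfolios in~\eqref{e:hosts} miss at least one of its elements. The displayed inequalities thus give Hall's condition for matching the six lists to~\eqref{e:hosts}, and the table applies.
\end{proof}

\begin{thm}\label{t:six}
Let $n\ge9$ be divisible by 3. Any $n$ lists of length 6 admit a fair schedule, and one can be found in time $O(n)$. If $30\nmid n$, then $\ell(n)=6$.
\end{thm}

\begin{proof}
Let $n=12$. If no list occurs nine times, order the teams so that equal lists are consecutive, and deal them alternately into two blocks. Lemma~\ref{l:six} applies to both.

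If a list occurs nine times, regard its six problems as the edges of the complete graph on $[4]$. For each vertex $u$, take three teams whose portfolio consists of the edges at $u$. They visit the rooms $w\in[4]\setminus\{u\}$ in cyclic rotation and present $uw$ in room $w$. This is fair. The three teams of one vertex never meet, so Observation~\ref{o:guest} accommodates the other three lists.

Let $n=15$. Unless fourteen lists are equal, some six lists include no five equal ones, and we use Lemmas~\ref{l:six} and~\ref{l:nine}. By Observation~\ref{o:guest}, it remains to treat fifteen equal lists, say $\mathbb Z_5\cup\{\infty\}$. For $i\in\mathbb Z_5$, give teams $A_i$ and $B_i$ the portfolio $\{i-1,i,i+1\}$, and give $C_i$ the portfolio $\{i-1,i+1,\infty\}$. Room $j\in\mathbb Z_5$ has the following teams and presentations.
\[
\begin{array}{c|lll}
\text{Round 1}&A_j:\ j&B_{j+2}:\ j+2&C_{j+2}:\ \infty\\
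\text{Round 2}&A_{j-2}:\ j-1&B_{j+2}:\ j+1&C_{j+1}:\ j\\
\text{Round 3}&A_{j+2}:\ j+1&B_{j-2}:\ j-1&C_{j-1}:\ j
\end{array}
\]
Each team presents its whole portfolio. In each row, every portfolio contains exactly one of the presented problems. So the schedule is fair.

In general, split the teams arbitrarily into blocks of 9, 12 or 15. Each block is solved in constant time. The lower bound is Lemma~\ref{l:count}(iii), since $\binom52=10$.
\end{proof}

\subsection{Tournaments with 4-rooms}

A \textbf{pair schedule} is a fair schedule for four teams in two rooms of two. A \textbf{trio schedule} is a fair schedule for three teams in rooms of sizes two and one. If a pair schedule and a trio schedule use disjoint sets of problems, they combine into a block of seven teams with one 3-room and one 4-room.

Three distinct portfolios $P_1,P_2,P_3$ with at most one problem common to all have a trio schedule. Indeed, let each two teams meet once. For $\{i,j,h\}=[3]$, team $i$ can choose distinct problems from $P_i\setminus P_j$ and $P_i\setminus P_h$. Given $P_1\ne P_2$, a suitable $P_3$ exists inside any set of four problems, since at most two of its triples are excluded.

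\begin{thm}\label{t:seven}
If $n\ge13$, $3\nmid n$ and $n\notin\{14,17\}$, then $6\le\ell(n)\le7$.
\end{thm}

\begin{proof}
The lower bound is Lemma~\ref{l:count}(i). For the upper bound, we first treat equal lists of length 7.

For ten teams, replace the two teams $126$ and $126'$ in Table~\ref{t:nine} by $126$, $127$ and $167$. Each of them in turn presents 1 in Room~I. Meanwhile the other two sit in Room~II, and each presents the problem that the other lacks.

For thirteen teams, modify the twelve-team schedule in the proof of Theorem~\ref{t:six}. Write $e_w$ for the edge $4w$, and let $x$ be the seventh problem. Replace the teams of vertex 4 by teams $g_0,\dots,g_3$, where $g_0$ holds $E=\{e_1,e_2,e_3\}$ and $g_w$ holds $(E\setminus\{e_w\})\cup\{x\}$. In round $w$, teams $g_0$ and $g_w$ present $e_w$ and $x$ in room $w$. In the same round, $g_{w'}$ presents $e_{w''}$ in room $w''$ whenever $\{w,w',w''\}=[3]$.

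Every $n$ in the statement is a sum of $n\bmod3$ terms from $\{10,13\}$ and a nonnegative multiple of 3 other than 3. This settles equal lists. Observation~\ref{o:guest} then settles the case in which all lists but one are equal.

For general lists we use induction on $n$. It is enough to find a block of four or seven teams. The remaining teams are then covered by Lemma~\ref{l:seven} or Theorem~\ref{t:six} if $n\equiv1\pmod3$, and by induction otherwise.

Take any four lists. If they contain disjoint portfolios, we have a block. If not, Hall's theorem shows that three of them lie within eight problems, or all four lie within eleven. In both cases, some three have a common problem $z$ and lie within eleven problems. Their pairwise intersections have at least three elements each. They are not all the same 3-set, as the union would then have fifteen elements. So these intersections have distinct representatives $a,b,c\ne z$. The three teams have a trio schedule inside $X=\{z,a,b,c\}$, with portfolios $zab$, $zac$, $zbc$.

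\emph{Case 1: at most three lists contain $X$.}
Seven of the other teams have at least four problems outside $X$. Shorten their lists to four such problems. We find a pair schedule among them.

Two lists whose union has at least six problems contain disjoint portfolios, so two disjoint pairs of such lists suffice. If there are no two such pairs, five of the lists pairwise share at least three problems, and Observation~\ref{o:close} applies. If the five have three problems in common, identify their fourth problems and use a round robin. If they lie in a 5-set, obtain $W$ from it by removing a most often omitted problem. Four of the five lists fit $W$.

\emph{Case 2: at least four lists contain $X$.}
Any four such teams can play the round robin on $X$, so we look for a trio schedule outside $X$ among the others. A list not containing $X$ has at least four problems outside it. Hence a trio schedule exists if two lists do not contain $X$. It also exists if exactly one list does not contain $X$, unless all other lists are equal.

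Finally suppose that all lists contain $X$ and no three of the triples $L(t)\setminus X$ have a trio schedule. Then there are at most two distinct triples, or all triples share two problems. In both cases Observation~\ref{o:id} reduces the instance to equal lists.
\end{proof}

\section{Large tournaments}\label{s:large}

Fix $r,k\ge2$. We first schedule many copies of a few lists, and then reduce arbitrary lists to this situation.

\subsection{Many copies of a few lists}

A \textbf{pattern} is a sequence $(L_1,\dots,L_h)$ of lists of length $r+k$, where $h\in\{k,k+1\}$. A \textbf{host of class $i$} is a team with list $L_i$. A \textbf{seat} of class $i$ is a triple $(i,P,p)$ with $p\in P\subseteq L_i$ and $|P|=r$. A host of class $i$ occupies this seat when it holds $P$ and presents $p$.

A \textbf{Fight type} $F$ consists of seats $(i,P_i,p_i)$, $i\in[h]$, such that $p_j\notin P_i$ for $j\ne i$. Let $\chi_F$ be its incidence vector, indexed by the seats. Every seat $(i,P,p)$ lies in a Fight type. Indeed, choose distinct problems $p_j\in L_j\setminus P$ for $j\ne i$, and then portfolios $P_j\ni p_j$ avoiding the at most $k$ other presented problems.

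Since a team presents each of its problems once, the $r$ seats belonging to one portfolio must be used equally often. The next lemma achieves this for every pattern. It rests on a familiar property of uniformly random distinct representatives: given all the others, each representative is uniform among the values still available to it.

\begin{lem}\label{l:bal}
There are positive integers $x_F$, one for each Fight type, such that the $(i,P,p)$-coordinate of $\sum_Fx_F\chi_F$ is a number $y(i,P)\ge1$ independent of $p$.
\end{lem}

\begin{proof}
Consider distinct problems $p_j\in L_j$, $j\in[h]$, and put
\[
a_i=|L_i\setminus\{p_j:j\ne i\}|\ge r.
\]
The Fight types presenting these problems arise by choosing each $P_i$ independently, in one of $\binom{a_i-1}{r-1}$ ways. Give each of them the weight $\prod_i\binom{a_i-1}{r-1}^{-1}$.

Fix a seat $(i,P,p)$ and add the weights of the Fight types containing it. Summing over the portfolios $P_j$, $j\ne i$, cancels their factors. What remains is
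\[
\sum_{(p_j)_{j\ne i}}\binom{a_i-1}{r-1}^{-1},
\]
where the sum runs over all choices of distinct $p_j\in L_j\setminus P$. Neither its range nor its terms depend on $p$. Clearing denominators completes the proof.
\end{proof}

\begin{lem}\label{l:lat}
Let $h=k$. Every integer vector indexed by the seats whose $k$ class sums are equal is an integer combination of the vectors $\chi_F$.
\end{lem}

\begin{proof}
Call two seats equivalent if the difference of their unit vectors is such a combination. This holds whenever the same $k-1$ seats complete both to a Fight type.

Consider $(i,P,p)$ and $(i,P',p)$ with $|P\cup P'|=r+1$. Each other list has at least $k-1$ problems outside $P\cup P'$. Choose distinct $p_j$ among these, and then portfolios $P_j\ni p_j$ avoiding the other presented problems. This completes both seats. By repeated exchanges, all seats of class $i$ presenting $p$ are equivalent.

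Next consider $(i,P,p)$ and $(i,P,p')$. Choose distinct $p_j\in L_j\setminus P$ for $j\ne i$. Then choose $P_j\ni p_j$ avoiding $p$, $p'$ and the other $k-2$ chosen problems. This is possible because $|L_j|=r+k$, and it again completes both seats.

Any two problems of $L_i$ lie in a common portfolio, so all seats of one class are equivalent. A vector with all class sums $c$ therefore differs from $c\chi_F$, for any fixed $F$, by an integer combination of Fight types.
\end{proof}

\begin{lem}\label{l:blow}
There are positive integers $N_1,N_2$, depending only on $r$ and $k$, such that the following teams have fair schedules in which no two teams meet twice.
\begin{enumerate}
\item[(i)] For any pattern, $N_1$ hosts of each class. Every Fight has one host of each class.
\item[(ii)] For any pattern with $h=k$ and any $N\ge N_2$, $N$ hosts of each class together with \emph{guests} $g_1,\dots,g_q$. Here $q\in\{k,k+1\}$, and the guests have arbitrary lists of length $r+k$. There are $N$ rooms of size $k$ and one further room of size $q$. Every Fight of $g_a$ consists of $g_a$ and one host of each class in $[k]\setminus\{a\}$. Every other Fight has one host of each class.
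\end{enumerate}
\end{lem}

\begin{proof}
Up to renaming problems, there are finitely many patterns and families of guest lists. So we fix one, and prove (i) for all large multiples of some integer and (ii) for all large $N$. We ignore repeated meetings at first.

(i) For each $(i,P)$, fix an order of $P$. For each of its $r$ cyclic shifts, take $My(i,P)$ hosts of class $i$ who present $P$ in that order. In every round the occupied seats form the vector $M\sum_Fx_F\chi_F$. Hence the hosts split into $Mx_F$ Fights of each type $F$. Each class has $MN_0$ hosts, where $N_0=\sum_Fx_F$.

(ii) Fix a portfolio and an order of presentation for each guest. For each round $j$ and guest $g_a$, choose host seats completing a fair Fight with $g_a$. To do so, pick distinct $p_i\in L_i\setminus P(g_a)$ for $i\in[k]\setminus\{a\}$, and then portfolios avoiding the at most $k$ other presented problems. Let $b_j$ be the vector counting all seats so chosen for round $j$. Each of its class sums is $q-1$.

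Write $N=MN_0+u$ with $0\le u<N_0$. Take the hosts from (i), and add $u$ hosts to each class with fixed portfolios and orders. Let $c_j$ count the seats of the added hosts in round $j$. By Lemma~\ref{l:lat},
\[
c_j-b_j=\sum_Fz_{j,F}\chi_F
\]
for some integers $z_{j,F}$ independent of $M$. For large $M$, all numbers $Mx_F+z_{j,F}$ are nonnegative. In round $j$ use this many Fights of type $F$, together with the $q$ Fights of the guests. This seats every team exactly once, in $N+1$ Fights of the required sizes.

It remains to remove repeated meetings in both cases. The graph of meetings has maximum degree at most $rk$, and every seat is occupied by at least $M$ hosts in every round. Take $M>1+rk+(rk)^2$.

If two teams meet repeatedly, one of them is a host $t$. Choose a round in which they meet. Some host $t'$ occupies the same seat in that round and is at distance at least 3 from $t$. Exchange the rooms of $t$ and $t'$ in that round. This preserves fairness and the classes in each Fight. It removes a repetition and creates none, because the new meetings are between teams that had not met. After finitely many exchanges no repetition remains.
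\end{proof}

\subsection{Arbitrary lists}

A \textbf{record} is a finite sequence of problems and schools. Records of equal length are \textbf{alike} if the same pairs of positions have equal entries in each record, and any entry occurring in two records occurs in all of them, in the same positions. These common entries form the \textbf{core}.

For any $w$ and $N$, a sufficiently large collection of records of length at most $w$ contains $N$ alike ones. Indeed, by the sunflower lemma~\cite{ER}, many of their entry sets have the same pairwise intersection; repeated sets count as a sunflower too. The pigeonhole principle then fixes the length, the equalities between positions, and the positions of the core entries.

For alike records there is a well-defined map $\psi$ sending each entry to the entry in the same position of the first record. It fixes the core and is injective on the entries of each record.

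\begin{thm}\label{t:gen}
For all $r,k\ge2$ there is $s_0$ with the following property. Suppose that each of the $s$ rooms has size $k$ or $k+1$, at least $s_0$ rooms have size $k$, and no school has more than $s$ teams. Then any lists of length $r+k$ admit a fair, non-cooperative schedule in which no two teams meet twice.
\end{thm}

The condition on schools is necessary for every non-cooperative schedule.

\begin{proof}
Order the teams by school and deal them cyclically to the rooms, larger rooms first. This gives $s$ \emph{groups} of the correct sizes, each with teams from distinct schools. The record of a group gives, for each of its teams in turn, the school and the list.

Consider a family of alike groups. Use the lists of the first group as a pattern, and regard the $i$th team of each group as a host of class $i$. By Observation~\ref{o:id}, a schedule for the pattern pulls back along $\psi$. Hosts of different classes come from different schools, since their schools have different images under $\psi$. Thus Lemma~\ref{l:blow}(i) schedules any $N_1$ alike groups as required.

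Let $w$ bound the length of a record. Choose $B$ so that any $B$ groups include $N_1$ alike ones. For large $s_0$ we can set aside a \emph{reserve} of $(B+1)N_2+w+1$ alike groups of size $k$. From the other groups, repeatedly remove and schedule $N_1$ alike ones, until fewer than $B$ are left.

Let $G$ be a leftover group. At most $w$ reserve groups have a non-core entry that occurs in the record of $G$. Choose $N_2$ unused reserve groups that have none, and extend their map $\psi$ by the identity on the entries of $G$. Treat the teams of $G$ as guests. Number them so that a guest from the school of the $i$th team in the first chosen group is $g_i$. Apply Lemma~\ref{l:blow}(ii) and pull back along $\psi$. The result is non-cooperative, since $g_i$ meets no host of class $i$ and no other guest.

At least $N_2+1$ reserve groups remain at the end. Treat one as a group of guests and all the others as hosts. Every step used exactly the rooms of its own groups, so the partial schedules combine.
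\end{proof}

We can now determine the optimal list length.

\begin{thm}\label{t:exact}
Let $r,k\ge2$ and $v=r+k-1$. There is an integer $D$ with $\binom v{k-1}\mid D\mid r\binom v{k-1}$ such that the following holds for all sufficiently large multiples $n$ of $k$. In rooms of size $k$, the least list length guaranteeing a fair schedule is $r+k-1$ if $D\mid n$, and $r+k$ otherwise.

For the IYPT and all sufficiently large $n$, whether divisible by 3 or not,
\[
\ell(n)=\begin{cases}5&\text{if }30\mid n,\\6&\text{otherwise.}\end{cases}
\]
\end{thm}

\begin{proof}
Let $\mathcal N$ be the set of those $n$ for which $n$ equal lists of length $v$ admit a fair schedule in rooms of size $k$. Put $D=\gcd\mathcal N$. By Lemma~\ref{l:count}(iii), $n_1=r\binom v{k-1}$ belongs to $\mathcal N$, and $D$ has the stated divisibility properties. Since $\mathcal N$ is closed under addition, it contains all large multiples of $D$.

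Lemma~\ref{l:count}(i) and the definition of $D$ give the lower bounds. Theorem~\ref{t:gen}, with each team as its own school, shows that length $r+k$ suffices.

Now let $D\mid n$, and take lists of length $v$. Use each team's list as its record, and set aside a large reserve of alike teams. From the others, remove and schedule blocks of $n_1$ alike teams until boundedly many remain. Give each leftover team $n_1-1$ reserve teams whose non-core problems are not on its list. Extend their map $\psi$ by the identity on that list. These $n_1$ teams have a fair schedule by Observations~\ref{o:guest} and~\ref{o:id}. The number of unused reserve teams is a large multiple of $D$, so they too have a fair schedule.

For $r=k=3$ we have $10\mid D\mid30$ and $3\mid D$, so $D=30$. If $3\nmid n$, there is a 4-room, and Lemma~\ref{l:count}(i) and Theorem~\ref{t:gen} give $\ell(n)=6$.
\end{proof}

Finally we turn to the second objective of~\cite{CCJKM}. Fix weights $w_1\le w_2\le\cdots$. Assigning a team its $i$th choice costs $w_i$, and the cost of a schedule is the sum over all assigned problems.

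\begin{thm}\label{t:rank}
Let $r,k\ge2$ and $v=r+k-1$. Let all rooms have size $k$, except for at most $k-1$ rooms of size $k+1$, and let each team rank at least $r+k$ problems. For all sufficiently large $n$ there is a fair schedule that uses only the first $r+k$ choices of each team and costs at most
\[
\frac{rn}{v}(w_1+\dots+w_v)+C,
\]
where $C$ depends only on $r$, $k$ and the weights. If all rankings are equal, every fair schedule costs at least $\frac{rn}{v}(w_1+\dots+w_v)$.
\end{thm}

\begin{proof}
Use the first $v$ choices of a team, in order, as its record. The map $\psi$ preserves ranks. By Lemma~\ref{l:count}(iii), any $r\binom v{k-1}$ alike teams therefore have a fair schedule using each of the ranks $1,\dots,v$ equally often. Remove such blocks as long as more than a suitably large constant number of teams remain. Schedule the rest by Theorem~\ref{t:gen}, at bounded cost.

For equal rankings, Lemma~\ref{l:count}(ii) shows that each rank accounts for at most $rn/v$ of the $rn$ assigned problems. This gives the lower bound.
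\end{proof}

For the IYPT with $w_i=i$, the worst-case optimal sum of ranks is thus $9n+O(1)$.

\section{Conclusion}

We have shown that the preference system proposed in~\cite{CCJKM} allows a definite promise. If the number of teams is at least nine and divisible by three, each team may name any six problems, and a fair schedule using three of them is certain to exist. In sufficiently large tournaments, unanimous preferences are the worst case for the length of the lists and, up to a constant, for the weighted sum of ranks.

The thresholds in Section~\ref{s:large} come from the sunflower lemma and are far above the size of real tournaments. For moderate $n$ we have not determined the list length needed for non-cooperative schedules. We have also not decided between 6 and 7 in Theorem~\ref{t:seven}, treated the small sizes with 4-rooms that it excludes, or decided whether $\ell(30)=5$.

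A different remedy would keep the free choice of portfolios and limit the popularity of each problem. Do $3s$ portfolios always have a fair schedule if no problem is chosen more than $s$ times? Lemma~\ref{l:cap} is the case $s=2$. The limit could not be raised, since two of $s+1$ teams with equal portfolios must share a room.

\end{document}
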